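# ESTIMATING THE ERROR VARIANCE FROM ONE RANDOM POINT IN EACH REGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $[0,1]^p$ be divided into $n$ known regions with volumes of order $n^{-1}$, and let one design point be drawn uniformly and independently from each region. The regression function lies in a Hölder ball of known order $s>0$, and the errors are independent and identically distributed with bounded fourth moment. We study the minimax root mean square error, averaged over the draws, for estimating the error variance. For convex regions its exact order is found, and it depends on the regions only through their inradii. If the regions are convex with diameters $O(n^{-1/p})$ and $s<p/4$, the order is
$$n^{-2s(2p+1)/\{p(4s+p+1)\}},$$
which lies strictly between the rates for a grid and for an independent uniform sample. No measurable partition with volumes of order $n^{-1}$ has a slower rate. None has a rate faster than $n^{-1/2}+n^{-4s/(4s+p)}$, which slabs attain when $p\ge2$. The lower bounds hold for normal errors.

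*Key words:* Multiple regression, error variance, one unit per stratum, minimax rate, inradius, isoperimetric inequality.

## 1. INTRODUCTION.

A confidence interval for a regression function usually requires an estimate of the error variance $\sigma^2$. Ahmad and Lin (1982) consider a design with one point in each of $n$ regions of the unit cube. The regions have volumes $O(n^{-1})$ and, for asymptotic normality, diameters $O(n^{-1/p})$. They estimate $\sigma^2$ by the mean squared residual from a kernel estimate and give conditions for consistency, without a rate. We ask how accurately $\sigma^2$ can be estimated from such a design by any method.

The answer depends on how the points are selected. On a regular grid, with a regression function of smoothness $s$, the minimax root mean square error has order $n^{-1/2}+n^{-2s/p}$; see Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009). For an independent sample from a known uniform density the order is $n^{-1/2}+n^{-4s/(4s+p)}$; see Robins et al. (2008, 2009). Independent samples from an unknown density are treated by Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026), and Dobriban, Mukherjee, Robins and Wang (2026).

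Here each point is drawn uniformly from its region, as in the quadrature rule of Haber (1966). This is stratified sampling with one unit per stratum. The difficulty of estimating variances in such samples is classical (Cochran, 1977); see Bai et al. (2026) for a recent design-based treatment. The grid and independent-sample results do not determine the rate for this design.

The model is as follows. Let $I=[0,1]^p$, let $\Delta$ denote volume, and put $h=n^{-1/p}$. The known measurable regions $R_1,\dots,R_n$ partition $I$ and satisfy
$$c_1/n\le\Delta_j:=\Delta(R_j)\le c_2/n .\tag{1.1}$$
We observe $Z_j=(X_j,Y_j)$, where $X_j$ is uniform on $R_j$ and
$$Y_j=g(X_j)+e_j,\qquad j=1,\dots,n.\tag{1.2}$$
All the $X_j$ and $e_j$ are independent. The $e_j$ have a common law with mean $0$, variance $\sigma^2$, and fourth moment at most a fixed $\kappa\ge12$.

Let $m$ be the largest integer less than $s$. We assume that $g$ belongs to the class $H(s,L)$ of functions whose partial derivatives of orders $0,\dots,m$ are bounded by $L$, those of order $m$ being Hölder of order $s-m$ with constant $L$. The minimax risk is
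$$\rho_n=\inf_{\hat\sigma^2}\ \sup\ \{E(\hat\sigma^2-\sigma^2)^2\}^{1/2},$$
where the supremum is over $g$ and the error law. The expectation includes the selection of the points, and the estimate may depend on $s$.

For convex regions let $r_j$ be the inradius of $R_j$, and define $b$ and $\delta_n>0$ by
$$b(\delta)=\frac1n\sum_{j=1}^n\min(1,\delta/r_j),\qquad n^2\delta_n^{4s+p}\,b(\delta_n)=1.\tag{1.3}$$
Our main result is that, for every convex partition satisfying (1.1), $\rho_n$ has order $n^{-1/2}+\delta_n^{2s}$. The extreme exponents are
$$\alpha_0=\min\Big\{\frac12,\ \frac{2s(2p+1)}{p(4s+p+1)}\Big\},\qquad \alpha_1=\min\Big\{\frac12,\ \frac{4s}{4s+p}\Big\}.$$
When $s<p/4$ we have $2s/p<\alpha_0<\alpha_1$. For $p=1$ and $s=1/8$, for instance, these three numbers are $1/4$, $3/10$ and $1/3$.

The reason for (1.3) is that two points can be close only across a wall between regions, and $b(\delta)$ measures the volume within $\delta$ of the walls. When $s>1$, differences of close observations have too large a bias, and a wall may offer just one observation on each side. The second order U-statistics of Robins et al. (2008) remove such bias in an independent sample, but they use pairs from the same region, which do not occur here. We construct a U-statistic with signed weights that uses only pairs from different regions. The lower bounds follow the scheme of Wang et al. (2008) and Shen et al. (2020), in which part of the variance is hidden in a random regression function with moment-matched coefficients.

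The estimate is constructed and analysed in Section 2. Section 3 gives the lower bound and the exact rate for convex regions. Section 4 allows the variance to be a smooth function of the regressors, for convex regions of diameter $O(h)$. The best and worst regions are identified in Section 5.

Throughout, $c$ and $C$ are positive constants depending only on $p,s,L,\kappa,c_1,c_2$ and on constants named in the statement at hand. All statements are for $n\ge n_0$, where $n_0$ has the same dependence. The sign $\asymp$ means that the ratio lies between $c$ and $C$. We write $B(x,\delta)$ for an open Euclidean ball and TV for total variation distance.

## 2. PROPERTIES OF THE ESTIMATE.

Put $\eta=4^{-p}$. Let $\Omega_\delta$ be the set of $x$ such that $B(x,\delta)\subset I$ and no region occupies more than a fraction $1-\eta$ of this ball.

A ball $B=B(x,\delta)$ with $x\in\Omega_\delta$ can be split into sets $A$ and $A'$, each of volume at least $\eta\Delta(B)/2$, so that no region meets both. Indeed, if some region occupies a fraction at least $\eta/2$, let $A$ be its intersection with $B$. Otherwise add regions to $A$ until its fraction first reaches $\eta/2$.

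Let $P_1,\dots,P_d$ be a basis of the polynomials of degree at most $m$, orthonormal for the uniform distribution on $B$. We obtain it by translating and dilating a fixed basis, so $|P_i|\le C$ on $B$.

**LEMMA 1.** *There is a function $w$, vanishing off $B$, with $|w|\le C\delta^{-p}$ and*
$$\int_A wF=\int_{A'}wF=\frac1{\Delta(B)}\int_BF\tag{2.1}$$
*for all polynomials $F$ of degree at most $2m+1$. Moreover,*
$$Q(g)=\frac12\int_Bwg^2-\sum_{i=1}^d\Big(\int_AwP_ig\Big)\Big(\int_{A'}wP_ig\Big)$$
*satisfies $|Q(g)|\le C\delta^{2s}$ for all $g\in H(s,L)$.*

**PROOF.** To construct $w$, rescale $B$ to the unit ball. Consider the compact set of polynomials $F$ of degree at most $2m+1$ with $\int_BF^2=1$. On this set the functions $F\mapsto\Delta\{x\in B:|F(x)|\le u\}$ are upper semicontinuous and decrease to $0$ as $u\downarrow0$. By Dini's theorem they do so uniformly. Choose $u$ so that they are at most $\eta\Delta(B)/4$. Then
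$$\int_AF^2\ge u^2\eta\Delta(B)/4 .$$
Thus $\int_AF_1F_2$ is an inner product on the polynomials of degree at most $2m+1$, equivalent to that of $L^2(B)$ uniformly in $A$. The functional on the right of (2.1) is therefore represented in this inner product by a polynomial bounded by $C$ on $B$. Take this polynomial as $w$ on $A$, do the same on $A'$, and undo the scaling.

Let $Q(\cdot,\cdot)$ be the symmetric bilinear form of $Q$. By (2.1), both $\int_AwP_iP_k$ and $\int_{A'}wP_iP_k$ equal $1$ if $i=k$ and $0$ otherwise. Hence, for every bounded $g$,
$$Q(P_k,g)=\frac12\int_BwP_kg-\frac12\int_{A'}wP_kg-\frac12\int_AwP_kg=0 .$$
It follows that $Q(g)=Q(g-F)$, where $F$ is the Taylor polynomial of $g$ of degree $m$ at the centre of $B$. Now use $\int|w|\le C$ and $\sup_B|g-F|\le C\delta^s$. ||

Associate with $B$ the statistic
$$T=\frac12\sum_{j=1}^n\Delta_jw(X_j)Y_j^2-\sum_{i=1}^dU_iU_i',\qquad U_i=\sum_{j:\,X_j\in A}\Delta_jw(X_j)P_i(X_j)Y_j,\tag{2.2}$$
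where $U_i'$ is defined in the same way from $A'$.

**LEMMA 2.** *Let $\delta\le h$. Let $B_1,\dots,B_M$ be disjoint balls of radius $\delta$ with centres in $\Omega_\delta$, and let $T_1,\dots,T_M$ be their statistics. If $|\lambda_\ell|\le C_0/M$ for all $\ell$, then*
$$|ET_\ell-\sigma^2|\le C\delta^{2s},\qquad \operatorname{Var}\sum_{\ell=1}^M\lambda_\ell T_\ell\le\frac{C}{Mn^2\delta^{2p}}.$$
*For the variance bound it suffices that the $Z_j$ are independent, that $X_j$ is uniform on $R_j$, and that $E(Y_j^4\mid X_j)\le C$.*

**PROOF.** For any bounded $f$ we have $E\sum_j\Delta_jf(X_j)=\int_If$. No region meets both $A$ and $A'$, so $U_i$ and $U_i'$ are independent. Since $\int w=2$, we obtain $ET=\sigma^2+Q(g)$, and Lemma 1 bounds the bias.

Put $\mu=n\delta^p\le1$ and $S=\bigcup_\ell B_\ell$. By (1.1), $\sum_jP(X_j\in B_\ell)\le C\mu$ for each $\ell$. We can write
$$\sum_\ell\lambda_\ell T_\ell=\sum_ju_j(Z_j)+\sum_{j<k}v_{jk}(Z_j,Z_k),$$
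where
$$|u_j|\le\frac{CY_j^2}{M\mu}\,1\{X_j\in S\},\qquad |v_{jk}|\le\frac{C|Y_jY_k|}{M\mu^2}\,1\{X_j,X_k\text{ lie in the same }B_\ell\}.$$
The first sum has variance at most $C(M\mu)^{-2}M\mu=C/(M\mu)$.

Put $v_{kj}=v_{jk}$. By Hoeffding's orthogonal decomposition, the variance of the second sum is at most
$$\sum_jE\Big\{\sum_{k\ne j}E(v_{jk}\mid Z_j)\Big\}^2+\sum_{j<k}Ev_{jk}^2 .$$
The expression in braces is bounded in absolute value by $C|Y_j|1\{X_j\in S\}/(M\mu)$, so the first term is at most $C/(M\mu)$. The second is at most $C(M\mu^2)^{-2}M\mu^2=C/(M\mu^2)$. As $\mu\le1$, the result follows. ||

It remains to find enough balls. We need an elementary fact about a convex region $R_j$. Let $W_j(u)$ be the set of its points within distance $u$ of its boundary. Then
$$\min(1,u/r_j)\le\Delta(W_j(u))/\Delta_j\le p\min(1,u/r_j).\tag{2.3}$$
For $u\ge r_j$ this is immediate. For $u<r_j$ the coarea formula gives $\Delta(W_j(u))=\int_0^uS_j(v)\,dv$, where $S_j(v)$ is the surface area of the inner parallel body at distance $v$. These bodies are convex and nested, so $S_j$ is nonincreasing. Its integral over $[0,r_j]$ is $\Delta_j$, and the first inequality follows. For the second, shrink $R_j$ by the factor $1-u/r_j$ about the centre of a largest inscribed ball. The resulting set is at distance at least $u$ from the boundary, and $1-(1-u/r_j)^p\le pu/r_j$.

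The same integral gives $\Delta_j\le r_jS_j(0)$. Together with (1.1), this yields
$$c\,n^{-1}(\operatorname{diam}R_j)^{1-p}\le r_j\le Ch .\tag{2.4}$$
In particular, $b(\delta)\ge c\delta/h$ for $\delta\le h$.

**LEMMA 3.** *Let $0<\delta\le h$.*

*(i) For every partition satisfying (1.1), $\Delta(\Omega_\delta)\ge c\delta/h$.*

*(ii) If the regions are also convex, $\Delta(\Omega_\delta)\ge c\,b(\delta)$.*

**PROOF.** (i) For $x\in\mathbb R^p$ let $f_j(x)$ be the fraction of $B(x,\delta)$ occupied by $R_j$. Then $\sum_jf_j\le1$ and $\int f_j=\Delta_j$. Also $f_j$ has Lipschitz constant $C_1/\delta$, with $C_1$ depending only on $p$.

The open set $G_j=\{f_j>3/4\}$ has volume at most $4\Delta_j/3$. For $k\ne j$ we have $f_j<1/4$ on $G_k$. Thus $G_j$ and $G_k$ are at distance at least $2u$, where $u=\delta/(4C_1)$, and the open $u$-neighbourhoods $G_j^+$ are disjoint. For nonempty $G_j$, the Brunn–Minkowski inequality gives $\Delta(G_j^+)^{1/p}\ge\Delta(G_j)^{1/p}+cu$. Therefore
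$$\Delta(G_j^+\setminus G_j)\ge c\delta\,\Delta(G_j)^{1-1/p}\ge c(\delta/h)\,\Delta(G_j).$$

Let $G$ be the set of points within distance $\delta+u$ of $I$ that lie in no $G_j$. It contains all the sets $G_j^+\setminus G_j$. So $\Delta(G)\ge c\delta/h$ if $\sum_j\Delta(G_j)\ge1/2$, while $\Delta(G)\ge1/2$ otherwise. Every $x\in G$ with $B(x,\delta)\subset I$ belongs to $\Omega_\delta$. The other points of $G$ are within $C\delta$ of the boundary of $I$ and have total volume at most $C\delta$. Since $h\to0$, this loss is negligible compared with $\delta/h$.

(ii) Let $x\in W_j(\delta/2)$ and suppose $B(x,\delta)\subset I$. The region $R_j$ lies in a half-space whose boundary is within $\delta/2$ of $x$. Hence $B(x,\delta)\setminus R_j$ contains a ball of radius $\delta/4$, which is a fraction $\eta$ of $B(x,\delta)$. Any other region is convex and does not contain $x$, so it occupies at most half of the ball. Thus $x\in\Omega_\delta$. By (2.3),
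$$\Delta(\Omega_\delta)\ge\tfrac12c_1b(\delta)-2p\delta .$$
The last term is negligible because $b(\delta)\ge c\delta/h$. ||

We now define the estimate. Choose a maximal $2\delta$-separated subset of $\Omega_\delta$, let $B_1,\dots,B_M$ be the balls of radius $\delta$ about its points, and put
$$\hat\sigma_n^2=M^{-1}\sum_{\ell=1}^MT_\ell .$$
The balls of radius $2\delta$ about these points cover $\Omega_\delta$, so $M\ge c\,\Delta(\Omega_\delta)\delta^{-p}$. Lemma 2 then gives, for $\delta\le h$,
$$E(\hat\sigma_n^2-\sigma^2)^2\le C\Big\{\delta^{4s}+\frac1{n^2\delta^p\Delta(\Omega_\delta)}\Big\}.\tag{2.5}$$

**THEOREM 1.** *Assume (1.1) and (1.2).*

*(i) With $\delta=\min\{h,\ n^{-(2p+1)/\{p(4s+p+1)\}}\}$, the root mean square error of $\hat\sigma_n^2$ is at most $Cn^{-\alpha_0}$.*

*(ii) If the regions are convex and $\delta=\min(h,\delta_n)$, it is at most $C(n^{-1/2}+\delta_n^{2s})$.*

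**PROOF.** In case (i), Lemma 3 bounds (2.5) by
$$C\{\delta^{4s}+h\,n^{-2}\delta^{-p-1}\}.\tag{2.6}$$
If $s<p/4$, the two terms in braces both equal $n^{-2\alpha_0}$. If $s\ge p/4$, then $\delta=h$ and both are at most $n^{-1}$.

In case (ii), suppose first that $\delta_n\le h$. By Lemma 3 and (1.3), the bound (2.5) is at most $C\delta_n^{4s}$. If $\delta_n>h$, it is at most $C(h^{4s}+n^{-1})\le C(\delta_n^{4s}+n^{-1})$. ||

## 3. THE MINIMAX RATE FOR CONVEX REGIONS.

We use the usual two-point inequality. Suppose two priors give the target fixed values differing by $\theta$, and the corresponding laws of the data have TV distance at most $1/2$. Then every estimate has maximal mean square error at least $\theta^2/16$. We also use Pinsker's inequality and
$$\lambda-1-\log\lambda\le(\lambda-1)^2,\qquad\lambda\ge1/2.\tag{3.1}$$
For $g=0$ and normal errors with variances $1+n^{-1/2}$ and $1$, the Kullback–Leibler divergence is at most $1/2$. Hence, for every partition,
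$$\rho_n\ge n^{-1/2}/4.\tag{3.2}$$

Fix an integer $q$ with $2qs\ge p$, and let $\zeta$ be standard normal. Gauss–Hermite quadrature with $q$ nodes supplies a bounded random variable $\xi$ with the same first $2q-1$ moments as $\zeta$.

**LEMMA 4.** *Let $e$ be a standard normal vector in $\mathbb R^n$, independent of $\xi$ and $\zeta$, and let $v\in\mathbb R^n$. The TV distance between the laws of $e+\xi v$ and $e+\zeta v$ is at most $C\|v\|^{2q}$.*

**PROOF.** Only the component along $v$ matters. Put $u=\|v\|$, and let $\phi$ be the standard normal density. Expand $\phi(\cdot-u\xi)$ and $\phi(\cdot-u\zeta)$ by Taylor's formula to order $2q-1$, and take expectations. The polynomial parts agree. The remainders have total $L^1$ norm at most $u^{2q}(E\xi^{2q}+E\zeta^{2q})\|\phi^{(2q)}\|_1/(2q)!$. ||

Let
$$N(\delta)=\sum_{j\ne k}P(\|X_j-X_k\|\le\delta).$$

**LEMMA 5.** *Assume (1.1). If $\delta\le h$ and $\delta^{4s}N(\delta)\le K$, then $\rho_n\ge c\delta^{2s}$. This remains true if the errors are restricted to be normal with variance in $[1,2]$.*

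**PROOF.** Take a smooth function $\psi$ that is positive on $(-1,1)^p$ and zero elsewhere. Put
$$\varphi=\psi\Big/\Big\{\sum_{\nu\in\mathbb Z^p}\psi(\cdot-\nu)^2\Big\}^{1/2},\qquad\varphi_\nu(x)=\varphi(2\sqrt p\,x/\delta-\nu).$$
Then $\sum_\nu\varphi_\nu^2=1$, each support has diameter $\delta$, and at most $2^p$ of the $\varphi_\nu$ are nonzero at any point.

Let $a=\varepsilon\delta^s$, with $\varepsilon\le1$ to be chosen. Consider three laws of the data, all with normal errors.

- Under $\mathbb P_0$, $g=0$ and $\sigma^2=1+a^2$.
- Under $\mathbb P_1$, $\sigma^2=1$ and $g=a\sum_\nu\xi_\nu\varphi_\nu$, where the $\xi_\nu$ are independent copies of $\xi$.
- The law $\mathbb P_2$ is obtained from $\mathbb P_1$ by using independent standard normal coefficients.

Because $\xi$ is bounded, every function drawn under $\mathbb P_1$ belongs to $H(s,L)$ when $\varepsilon$ is small. The law $\mathbb P_2$ is only an intermediary.

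Under $\mathbb P_2$, given the design, $Y$ is centred normal with covariance matrix
$$\Sigma_{jk}=1\{j=k\}+a^2\sum_\nu\varphi_\nu(X_j)\varphi_\nu(X_k).$$
Its diagonal entries are $1+a^2$. The other entries are at most $a^2$ in absolute value, and they vanish unless $\|X_j-X_k\|\le\delta$. The eigenvalues $\lambda_i$ of $\Sigma/(1+a^2)$ are at least $1/2$. By (3.1), the conditional Kullback–Leibler divergence of $\mathbb P_2$ from $\mathbb P_0$ is
$$\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le\tfrac12\sum_i(\lambda_i-1)^2\le\tfrac12a^4\sum_{j\ne k}1\{\|X_j-X_k\|\le\delta\}.$$
The design has the same law under both. Averaging over it and applying Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_2)\le\tfrac12\varepsilon^2K^{1/2}.$$

To compare $\mathbb P_1$ with $\mathbb P_2$, condition on the design and replace the coefficients one at a time. Let $k_\nu$ be the number of design points at which $\varphi_\nu\ne0$. Adding an independent vector cannot increase TV distance. By Lemma 4, replacing coefficient $\nu$ therefore costs at most $Ca^{2q}k_\nu^q$.

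The variable $k_\nu$ is a sum of independent indicators with $Ek_\nu\le Cn\delta^p\le C$. Its $i$th factorial moment is at most $(Ek_\nu)^i$, so $Ek_\nu^q\le CEk_\nu$. Also $\sum_\nu k_\nu\le2^pn$. Consequently
$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le Cna^{2q}\le C\varepsilon^{2q}nh^{2qs}\le C\varepsilon^{2q}.$$
For a sufficiently small constant $\varepsilon$ we have $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$. The two variances differ by $\varepsilon^2\delta^{2s}$, which proves the lemma. ||

**THEOREM 2.** *For every $p\ge1$, every $s>0$, and every partition into convex regions satisfying (1.1),*
$$\rho_n\asymp n^{-1/2}+\delta_n^{2s},$$
*with $\delta_n$ given by (1.3). The constants do not depend on the partition, and the lower bound holds for normal errors.*

**PROOF.** The upper bound is Theorem 1(ii). If $k\ne j$ and $\|X_j-X_k\|\le\delta$, then $X_j\in W_j(\delta)$. Given $X_j$, the expected number of other points within $\delta$ of it is at most $Cn\delta^p$. By (2.3),
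$$N(\delta)\le Cn\delta^p\sum_jP\{X_j\in W_j(\delta)\}\le Cn^2\delta^pb(\delta).$$
Thus $\delta_n^{4s}N(\delta_n)\le C$. If $\delta_n\le h$, Lemma 5 and (3.2) give the result. If $\delta_n>h$, then (1.3) gives $\delta_n^{4s}\le1/\{nb(h)\}\le C/n$, and (3.2) alone suffices. ||

For $1/p\le\gamma\le1$ put
$$\alpha(\gamma)=\min\Big\{\frac12,\ \frac{4s}{4s+p},\ \frac{2s(2+\gamma)}{4s+p+1}\Big\}.$$

**COROLLARY 1.** *Let the regions be convex and satisfy (1.1).*

*(i) If all $r_j\ge cn^{-\gamma}$, then $\rho_n\ge cn^{-\alpha(\gamma)}$. If all $r_j\asymp n^{-\gamma}$, then $\rho_n\asymp n^{-\alpha(\gamma)}$.*

*(ii) If all diameters are at most $Dh$, then $\rho_n\asymp n^{-\alpha_0}$.*

**PROOF.** With $b(\delta)$ replaced by $\min(1,\delta n^\gamma)$, the root of (1.3) is
$$\max\{n^{-2/(4s+p)},\ n^{-(2+\gamma)/(4s+p+1)}\}.$$
Decreasing $b$ increases the root. Since $b$ is nondecreasing, changing it by a bounded factor changes the root by a bounded factor. This proves (i).

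In case (ii), (2.4) gives $r_j\asymp h$, so $\gamma=1/p$. The third term in $\alpha(1/p)$ is below the second when $s<p/4$, and both are at least $1/2$ otherwise. Hence $\alpha(1/p)=\alpha_0$. ||

## 4. UNEQUAL VARIANCES.

For regions of diameter $O(h)$ and $s<p/4$, the estimate uses only observations close to the walls. It relies on the variance there being representative of the variance elsewhere. We now determine how much of this assumption is needed. Replace (1.2) by
$$Y_j=g(X_j)+\tau(X_j)^{1/2}e_j,\tag{4.1}$$
where the errors have variance $1$, $0\le\tau\le2$, and $\tau-1\in H(t,L)$ for a known $t$. The remaining assumptions are unchanged.

**THEOREM 3.** *Let the regions be convex, satisfy (1.1), and have diameters at most $Dh$. If $t\ge2s$, the minimax root mean square error for estimating $\int_I\tau$ in (4.1) has exact order*
$$n^{-\alpha_0}+n^{-t/p}.$$

**PROOF.** We begin with the lower bound. The term $n^{-\alpha_0}$ comes from constant $\tau$, by the proofs in Section 3.

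By (2.4), each $R_j$ contains a ball of radius $ch$. Let $\varphi_j$ be a translate and dilate of a fixed nonzero smooth function, supported in that ball, with $0\le\varphi_j\le1$. Put $a=\varepsilon h^{t/2}$ and take normal errors. Compare
$$g=0,\quad\tau=1+a^2\sum_j\varphi_j^2\qquad\text{with}\qquad g=a\sum_j\xi_j\varphi_j,\quad\tau=1 .$$
Both are admissible for small $\varepsilon$, since $t\ge2s$. If the $\xi_j$ were standard normal, the two laws of the data would be identical. By Lemma 4 their actual TV distance is at most $Cna^{2q}\le C\varepsilon^{2q}$. The values of $\int\tau$ differ by at least $ca^2$. This gives the term $h^t=n^{-t/p}$.

For the upper bound take $\delta$ as in Theorem 1(i). The statistic (2.2) now has mean $\frac12\int w\tau+Q(g)$. On $B$, the function $\tau$ differs by $O(\delta^{2s})$ from a polynomial of degree at most $2m+1$. Thus (2.1) gives
$$ET=\Delta(B)^{-1}\int_B\tau+O(\delta^{2s}).\tag{4.2}$$

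Let $J$ be a large fixed integer. Tile $I$ by congruent cubes $\Gamma$, and divide each into $J^p$ congruent cubic blocks, so that the side of a block lies between $2(D+1)h$ and $4(D+1)h$. The region $R_j$ containing the centre of a block is at distance at least $h$ from the boundary of the block.

By the proof of Lemma 3(ii), $W_j(\delta/2)\subset\Omega_\delta$, and by (2.3) this set has volume at least $c\delta h^{p-1}$. We can therefore choose in every block the same number $M_0\ge c(h/\delta)^{p-1}$ of disjoint balls of radius $\delta$ with centres in $\Omega_\delta$. For block $k$, let $\bar T_k$ be the average of their statistics and let $\pi_k$ be the uniform distribution on their union.

Let $F$ be a polynomial of degree less than $t$. By equivalence of norms, its oscillation on a block of $\Gamma$ is at most $CJ^{-1}\sup_\Gamma|F|$, with $C$ independent of $J$. For $J$ large enough this implies
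$$\sup_\Gamma|F|\le2\max_k\Big|\int F\,d\pi_k\Big|,$$
where $k$ ranges over the blocks of $\Gamma$. The Hahn–Banach theorem then provides weights $\omega_k$ such that, for all these polynomials,
$$\sum_k\omega_k\int F\,d\pi_k=\int_\Gamma F,\qquad\sum_k|\omega_k|\le2\Delta(\Gamma).$$

Estimate $\int\tau$ by $\sum_k\omega_k\bar T_k$, now summing over all blocks of $I$. By (4.2) and Taylor's formula on each $\Gamma$, the bias is $O(\delta^{2s}+h^t)$. The total number of balls is $M\ge c\delta^{1-p}/h$, and each has weight at most $C/M$ in absolute value. Lemma 2 bounds the variance by $Chn^{-2}\delta^{-p-1}$. The result now follows as in (2.6). ||

**REMARK.** For $t=2s$ the rate in Theorem 3 is the grid rate $n^{-1/2}+n^{-2s/p}$. The full gain from randomizing the points is retained exactly when $t\ge p\alpha_0$.

## 5. OPTIMAL CHOICE OF THE REGIONS.

We return to the model (1.2) and compare partitions.

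**THEOREM 4.** *(i) For every measurable partition satisfying (1.1),*
$$cn^{-\alpha_1}\le\rho_n\le Cn^{-\alpha_0}.$$

*(ii) Let $p\ge2$, $0\le\beta\le1/p$, and $\gamma=1-(p-1)\beta$. Every convex partition satisfying (1.1) with diameters at most $Dn^{-\beta}$ has $\rho_n\ge cn^{-\alpha(\gamma)}$. There is a partition into boxes, with volumes between $1/(2n)$ and $2/n$ and diameters $O(n^{-\beta})$, for which $\rho_n\asymp n^{-\alpha(\gamma)}$.*

**PROOF.** (i) The upper bound is Theorem 1(i). For $s\ge p/4$ the lower bound is (3.2). For $s<p/4$ take $\delta=n^{-2/(4s+p)}\le h$. Since $N(\delta)\le Cn^2\delta^p$ for every partition, Lemma 5 applies and gives $\rho_n\ge cn^{-4s/(4s+p)}$.

(ii) By (2.4), $r_j\ge cn^{-\gamma}$, so Corollary 1 gives the lower bound. For the construction put $k=\lfloor n^\beta\rfloor$. Divide $I$ into $k^{p-1}$ congruent columns of width $1/k$. Cut each column into $\lfloor n/k^{p-1}\rfloor$ or $\lceil n/k^{p-1}\rceil$ equal plates, so that there are $n$ plates in all. Their volumes lie between $1/(2n)$ and $2/n$. Their thickness has order $n^{-\gamma}\le n^{-\beta}$, and hence $r_j\asymp n^{-\gamma}$. Apply Corollary 1 again. ||

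By Corollary 1(ii) and Theorem 4(i), convex regions of diameter $O(n^{-1/p})$ give the slowest rate for $\sigma^2$ among all partitions satisfying (1.1). For $p\ge2$ the plates give the fastest rate, $n^{-\alpha_1}$, exactly when $\gamma\ge2/(4s+p)$. This includes slabs, for which $\beta=0$, and also plates whose diameters tend to zero as a power of $n$.

For nonconvex regions Theorem 4 gives the range of possible rates, but not the rate of each individual partition. All the risks above are averaged over the selection of the points; we make no claim about the maximal risk conditional on the points selected.
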